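# SELECTING FROM ADAPTIVE CHAINS: THE OPTIMAL RATE UNDER TWO-SIDED DOEBLIN BOUNDS

Claude

*Autonomous unpublished manuscript*

ABSTRACT An adaptive chain proposes its next point from a density $q_i$ that may depend on the whole past. Holden's theorem bounds its distance from the target $\pi$ by the Doeblin product $\prod(1-a_i)$ plus an adaptation term, which need not vanish. We keep the proposals, assumed computable, and change how the output is selected. If $q_i\ge a_i\pi$ for deterministic $a_i$ known up to a common factor, the total variation error is then at most $\prod(1-a_i)$, for every adaptation.

The main result goes below this product. Suppose the unnormalised target satisfies $q_i\le f\le\kappa q_i$ with $\kappa$ known. For every adaptation, the error after $n$ evaluations of $f$ is at most $e^{-\gamma n+O(\log n)}$, and no algorithm has a better worst-case exponent. Here $e^{-\gamma}=(\sqrt\kappa-1)/(\sqrt\kappa+1)$ for $\kappa\le9$, and $\gamma\sim8/\kappa$ as $\kappa\to\infty$. The Doeblin rate for the same class is $1-1/\kappa$.

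MATHEMATICS SUBJECT CLASSIFICATION 65C05, 60J22, 41A10

KEY WORDS Adaptive chains, strong Doeblin condition, Chebyshev polynomials, optimal convergence rate.

## 1. Introduction

Holden (1998) studied chains whose transitions depend on their entire history. For a fixed target and strong Doeblin constants $a_j$, his Theorem 1 bounds the total variation error after $n$ transitions by

$$\prod_{j=1}^n(1-a_j)+\sum_{j=1}^n b_j\prod_{k=j+1}^n(1-a_k).\tag{1}$$

The numbers $b_j$ measure the dependence between the present state and the history. For Metropolis–Hastings chains he verifies the Doeblin condition from $q_j\ge a_j\pi$.

Later work controls the effect of the history by restricting the adaptation. Most of it requires the adaptation to fade; see Roberts and Rosenthal (2007), Laitinen and Vihola (2024) and, for rates, Brown and Rosenthal (2024). The closest result is that of Holden, Hauge and Holden (2009). They remove the second term of (1), even for random $a_j$, provided that the chain learns neither from its present state nor from its local moves.

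The first term of (1) has remained the benchmark. It gives the exact rate of the independence sampler (Wang 2022), and the standard multiple-try variants are no faster per evaluation (Bertholom, Douc and Roueff 2026). Rejection sampling has the same rate, but needs a known envelope.

This paper improves both terms, without restricting how the proposals depend on the past. Theorem 1 removes the second term when the $a_j$ are deterministic and known up to a factor. Theorem 2, the main result, replaces the first term by a strictly better worst-case rate when two-sided bounds on $f/q_i$ are known. Theorem 3 shows that both rates are optimal. To my knowledge the rate in Theorem 2 is new even for independent, identically distributed proposals. Theorem 4 is a variant that profits from learning the target.

The theorems concern a point selected using the evaluations made by the chain. Section 2 shows that they would be false for the ordinary Metropolis–Hastings state. Unlike (1), they need proposal densities that can be evaluated.

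Several tools are borrowed.

- Ranking points by a uniform variable divided by a weight is the rule of Ohlsson (1998), and Maddison, Tarlow and Minka (2014) use a related race for exact sampling. The point of Theorem 1 is that this rule survives arbitrary adaptation.
- Polynomials with bounded Bernstein coefficients are the basis of Bernoulli factories (Nacu and Peres 2005). Signed series for a reciprocal normalising constant appear in Lyne et al. (2015). Chebyshev acceleration is classical.
- The lower bound combines the polynomial method (Nisan and Szegedy 1994) with the three circles theorem, used as in Borwein, Erdélyi and Kós (1999).

We use the norms $\|p-\pi\|_{T.V.}=\sup_A|p(A)-\pi(A)|$ and $\|p\|_{\pi,\infty}=\sup_{\pi(y)>0}|p(y)/\pi(y)-1|$. The second dominates the first.

## 2. A motivating example

The following is a standard type of counterexample; compare Roberts and Rosenthal (2007). Let $\pi$ be uniform on $\{0,1\}$. Use the proposal $(1/2,1/2)$ if the last state in the history is 0, and $(3/4,1/4)$ if it is 1. Accept as in the independence sampler with that proposal.

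Both kernels preserve $\pi$, and both proposals dominate $\pi/2$. Yet the chain moves from 0 to 1 with probability $1/2$ and back with probability $1/4$. Its limit is $(1/3,2/3)$, so the second term of (1) does not vanish.

The same proposals contain enough information to sample correctly. Theorem 1 selects one of the first $n$ of them with error at most $2^{-n}$. With $f\equiv3/4$ we have $q_i\le f\le3q_i$, and Theorem 2 gives $(2-\sqrt3)^n\approx0.268^n$, up to a polynomial factor.

## 3. Adaptive chains with selection

Let $\mu$ be a $\sigma$-finite measure on a standard Borel space $\Omega$. The target is $\pi=f/Z$, where $f\ge0$ can be evaluated and $Z=\int f\,d\mu\in(0,\infty)$ is unknown. Densities are identified with the measures they define.

Let $\mathcal F_i$ contain everything generated in the first $i$ iterations. We take $\mathcal F_0$ trivial, conditioning on the initial state if necessary.

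**Adaptive chain with selection.**

1. For $i=1,\dots,n$:
   - (a) Choose a probability density $q_i$ in any jointly measurable way from $\mathcal F_{i-1}$.
   - (b) Draw $y_i$ from $q_i$ and compute the weight $w_i=f(y_i)/q_i(y_i)$.
   - (c) Update any other variables, such as a Metropolis–Hastings state.
2. Select a point $z_n$ without further evaluations of $f$.

The law of $z_n$ is denoted by $p_n$. Thus $q_i$ may depend on the present state and on all earlier evaluations. If $q_i>0$ wherever $f>0$, then for bounded measurable $\varphi$

$$E[w_i\varphi(y_i)\mid\mathcal F_{i-1}]=\int\varphi f\,d\mu .\tag{2}$$

The right side does not depend on the past.

**Record rule.** Fix numbers $s_i>0$. In iteration $i$ draw $U_i$ uniformly on $(0,1)$, independently of $y_i$ and the past. Put $\theta_i=U_i/(s_iw_i)$, which is infinite if $w_i=0$. Let $z_n$ be the first point $y_i$, $i\le n$, with the smallest $\theta_i$.

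**Corrected rule.** This rule is meant for proposals satisfying

$$q_i\le f\le\kappa q_i\quad\text{on }\Omega,\text{ for all }i,\tag{3}$$

where $\kappa>1$. Any known positive bounds on $f/q_i$ take this form after $f$ is rescaled.

The rule has parameters $m<n$ and $\Lambda\ge1$, and takes as input a random signed measure $\sigma$ of total mass one. Put $\rho_i=\prod_{j\le i}(1-w_j/\kappa)$ and draw $z_n$ from

$$\nu=\sum_{i=1}^m(\rho_{i-1}-\rho_i)\delta_{y_i}+\frac{q_1-\delta_{y_1}}{\kappa}+\rho_m\Big[\sigma+\Lambda\sum_{i=m+1}^n(\delta_{y_i}-q_i)\Big].\tag{4}$$

The first sum is rejection sampling, and leaves the small mass $\rho_m$ unspent. The second term has mean zero and creates a reserve proportional to $q_1$. The last sum also has mean zero, and uses that reserve to cover the negative atoms of $\sigma$.

Lemma 1 shows that $\nu$ is a probability measure under the assumptions below. Whenever the rule does not give a probability measure, set $z_n=y_n$.

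## 4. Main assumptions and results

Write $x_+=\max(x,0)$.

THEOREM 1 Assume $q_i\ge s_ig$ for all $i$, where $g\ge0$ is a fixed measurable function that need not be known. Then the record rule satisfies

$$\|p_n-\pi\|_{T.V.}\le\int\pi\prod_{i=1}^n\Big(1-\frac{s_ig}{\pi}\Big)_+d\mu .$$

In particular, if $q_i\ge a_i\pi$ with $a_i=cs_i$ for an unknown $c>0$, then

$$\|p_n-\pi\|_{T.V.}\le\prod_{i=1}^n(1-a_i).$$

If only $g>0$ on $\{\pi>0\}$ and $\sum s_i=\infty$, the error still tends to zero.

When $a_i\equiv a$, take $s_i=1$. The rule then needs neither $a$ nor $Z$.

Now assume (3). Then $Z\in[1,\kappa]$, and the strong Doeblin condition holds with $a=1/\kappa$. No larger constant is valid for the whole class. Define

$$\beta=\log\frac{\sqrt\kappa+1}{\sqrt\kappa-1},\qquad\lambda=\inf_{v>\beta}\frac{\log\cosh v}{v-\beta},\qquad\gamma=\beta\lambda .\tag{5}$$

Section 5 shows that $0<\lambda\le1$ and $e^{-\gamma}<1-1/\kappa$. Set

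$$\Lambda=10\kappa n^2,\qquad m=\lceil\kappa\log(20\kappa^3n^3)\rceil,\qquad M=n-m-1,\qquad k=\lfloor\lambda M\rfloor,$$

and assume $n>m$. Let $t(u)=(u-1)/(\kappa-1)$, and let $T_k$ be the Chebyshev polynomial of degree $k$. Define the polynomials

$$\Phi(u)=\frac{T_k(1-2t(u))}{T_k(1-2t(0))},\qquad G(u)=\frac{1-\Phi(u)}{u}=\sum_{j=0}^Mc_j\binom Mj t(u)^j(1-t(u))^{M-j}.$$

The last equality defines the coefficients $c_j$. Put

$$\hat G(u_1,\dots,u_M)=\sum_{S\subset\{1,\dots,M\}}c_{|S|}\prod_{l\in S}t(u_l)\prod_{l\notin S}(1-t(u_l)).$$

This function is affine in each variable, and $\hat G(u,\dots,u)=G(u)$. For $i>m$ let $w_{-i}$ be the list $w_{m+1},\dots,w_n$ with $w_i$ left out. Take

$$\sigma=\sum_{i=m+1}^nd_i\delta_{y_i}+\Big(1-\sum_{i=m+1}^nd_i\Big)q_1,\qquad d_i=\frac{w_i\hat G(w_{-i})}{M+1}.\tag{6}$$

THEOREM 2 Assume (3) and $n>m$. For every adaptation, the corrected rule with (6) has the law

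$$p_n=\pi+(1-Z/\kappa)^m\,\Phi(Z)\,(q_1-\pi).\tag{7}$$

Moreover,

$$\|p_n\|_{\pi,\infty}\le e^{\beta-\gamma(n-m-1)}\le Cn^{3\gamma\kappa}e^{-\gamma n},\tag{8}$$

where $C$ depends only on $\kappa$.

The law (7) does not depend on how $q_2,q_3,\dots$ were chosen.

The next theorem applies to every randomised algorithm that evaluates $f$ at no more than $n$ adaptively chosen points and then outputs a point.

THEOREM 3 Let $\Omega=[0,1]$ with Lebesgue measure. For every such algorithm:

(i) The supremum of the total variation error over measurable $f$ with $1\le f\le\kappa$ is at least $e^{-\gamma(n+2)}/(2\kappa^2)$.

(ii) For $0<a<1$, the supremum over $f=1_S$ with $\mu(S)\ge a$ is at least $(1-a)^{n+1}$.

The proposals $q_i\equiv1$ satisfy (3) in case (i), so the optimal worst-case error is $e^{-\gamma n+O(\log n)}$ in both norms. In case (ii) they satisfy $q_i\ge a\pi$. Hence Theorem 1 is sharp to within one iteration, and the Doeblin rate cannot be beaten under the one-sided condition alone.

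Finally, let the chain learn the target. Let $f_i$ be an approximation to $f$ chosen from $\mathcal F_{i-1}$, and put

$$Z_i=\int f_i\,d\mu,\qquad\varepsilon_i=\frac{f_i(y_i)-f(y_i)}{Z_i\,q_i(y_i)} .$$

For $L\ge2$ use the corrected rule with $Lf$ in place of $f$ in $\rho_i$, and with

$$\kappa=L^2,\qquad\Lambda=nL^{2L+4},\qquad m=\lceil L^2\log(2n^2L^{2L+8})\rceil,$$

$$\sigma=\sum_{i=m+1}^nr_{i-1}\Big(\frac{f_i}{Z_i}-\varepsilon_i\delta_{y_i}\Big)+r_nq_1,\qquad r_i=\prod_{j=m+1}^i\varepsilon_j.\tag{9}$$

THEOREM 4 Let $n>m$. Assume that $q_i/L\le f\le Lq_i$ for all $i$, and $q_i/L\le f_i\le Lq_i$ for $i>m$. Assume also that almost surely at most $L$ of $|\varepsilon_{m+1}|,\dots,|\varepsilon_n|$ exceed one. Then the corrected rule with (9) satisfies

$$\|p_n\|_{\pi,\infty}\le E\prod_{i=m+1}^n|\varepsilon_i| .$$

Each factor is an error at one proposed point, whereas $1-a_i$ is a supremum over $\Omega$.

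## 5. Discussion of the rate and the assumptions

Let $\chi(v)=\log\cosh v/(v-\beta)$. It is positive, tends to infinity as $v\downarrow\beta$, and tends to 1 as $v\to\infty$. So $0<\lambda\le1$. We have $\log\cosh v=v-\log2+\log(1+e^{-2v})$, which gives two regimes.

If $\kappa\le9$, then $\beta\ge\log2$ and $\chi>1$. Thus $\lambda=1$ and

$$e^{-\gamma}=\frac{\sqrt\kappa-1}{\sqrt\kappa+1}.$$

If $\kappa>9$, then $\chi<1$ for large $v$, and the infimum is attained at some $v_*$. Differentiation gives $\lambda=\tanh v_*$. Since $\tanh$ is concave on $[0,\infty)$,

$$(v_*-\beta)\tanh v_*=\log\cosh v_*\ge\tfrac12v_*\tanh v_*,\qquad\text{so }v_*\ge2\beta.\tag{10}$$

As $\kappa\to\infty$ we have $\lambda\le\chi(2\beta)\le2\beta\to0$, so $v_*\to0$. Therefore $\lambda=(1+o(1))v_*^2/(2(v_*-\beta))\ge(2+o(1))\beta$. It follows that $\gamma\sim2\beta^2\sim8/\kappa$, which is eight times the Doeblin exponent.

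For every $\kappa$, convexity gives $\chi(v)\ge(\log\cosh\beta)/\beta$. Since $\cosh\beta=(\kappa+1)/(\kappa-1)$, we get $e^{-\gamma}\le(\kappa-1)/(\kappa+1)<1-1/\kappa$.

| $\kappa$ | 2 | 4 | 9 | 100 |
|---|---|---|---|---|
| Doeblin rate $1-1/\kappa$ | 0.500 | 0.750 | 0.889 | 0.990 |
| Optimal rate $e^{-\gamma}$ | 0.172 | 0.333 | 0.500 | 0.925 |

These are worst-case rates. For an individual target with large $Z$, the bound $(1-Z/\kappa)^n$ from Theorem 1 may be smaller. Cost is counted in evaluations of $f$, and arithmetic is not counted.

The theorems describe one selected point. They also hold conditionally on the past, so several points can be selected from successive blocks of iterations. The total variation distance of these points from an independent sample is at most the sum of the bounds.

## 6. An example with learning

Holden (1998, Section 7) suggested that interpolating earlier evaluations should give a factorial rate towards an auxiliary, biased chain. For nearest neighbour interpolation, Theorem 4 gives such a rate towards $\pi$ itself. Holzmüller and Bach (2025) obtained superexponential rates when smoothness bounds are known. The rule below needs no such bounds.

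Corollary 1 Let $\Omega=[0,1]^d$ with Lebesgue measure. Let $f$ be positive and Hölder continuous with exponent $\alpha\in(0,1]$, and suppose $1/K\le q_i\le K$. Let $f_i(y)$ be the value of $f$ at the nearest of $y_1,\dots,y_{i-1}$, and take $L=\max(2,n^{1/4})$. Then for some $C=C(f,K,d)$ and all large $n$,

$$\|p_n\|_{\pi,\infty}\le C^n(n!)^{-\alpha/d}.$$

Proof Let $h_i$ be the distance from $y_i$ to the earlier points, in the maximum norm. Then $|\varepsilon_i|\le C_1h_i^\alpha$. For $h\le1$, the points with $h_i>h$ are pairwise more than $h$ apart, so there are at most $(2/h)^d$ of them. Hence the $j$th largest $h_i$ is at most $2j^{-1/d}$.

The number of $|\varepsilon_i|$ exceeding one is therefore bounded, and Theorem 4 applies for large $n$. It gives the bound $C_2^n((n-m)!)^{-\alpha/d}$. Finally $n!/(n-m)!\le n^m=e^{o(n)}$, because $m=O(n^{3/4}\log n)$. □

The chain of Holden, Hauge and Holden (2009) need not have this rate. Take $f(y)=e^y$ on $[0,1]$ and start at 1. Let its proposals be proportional to the nearest neighbour interpolant of its history, which is taken to be 1 when the history is empty.

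While all proposals have been rejected points of $[0,1/4]$, the interpolant lies in $[1,e^{1/4}]$. The next proposal then falls in $[0,1/4]$ with probability at least $e^{-1/4}/4$, and is accepted with probability at most $e^{-1/2}$. So the chain is still at 1 after $n$ steps with probability at least $14^{-n}$. Corollary 1, applied to the same evaluations, gives error at most $C^n/n!$ for large $n$.

## 7. Proofs of the theorems

**Proof of Theorem 1** Given $\mathcal F_{i-1}$, the pair $(y_i,\theta_i)$ has density $s_if(y)$ on the set

$$\{(y,\theta):f(y)>0,\ 0<\theta<q_i(y)/(s_if(y))\},$$

and its remaining mass is at $\theta=\infty$. This has two consequences. The density equals $s_if(y)$ whenever $0<\theta<g(y)/f(y)$. Also $P(\theta_i>\theta\mid\mathcal F_{i-1})\ge(1-\theta s_iZ)_+$ for every $\theta\ge0$.

Apply the second fact to the indices $n,\dots,i+1$, at the $\mathcal F_i$-measurable level $\theta_i$. Then apply the first fact at index $i$, and the second at $i-1,\dots,1$. This gives

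$$P(y_i\in A,\ \theta_j>\theta_i\text{ for all }j\ne i)\ge\int_Af(y)\int_0^{g(y)/f(y)}s_i\prod_{j\ne i}(1-\theta s_jZ)_+\,d\theta\,d\mu(y).$$

Let $\Pi(\theta)=\prod_j(1-\theta s_jZ)_+$. The sum over $i$ of the inner integrands is at least $-\Pi'(\theta)/Z$ for almost every $\theta$. The events on the left are disjoint, so

$$p_n(A)\ge\int_A\pi\,\big(1-\Pi(g/f)\big)\,d\mu .$$

Taking the supremum of $\pi(A)-p_n(A)$ proves the first bound. The second is the case $g=c\pi$. The last assertion follows by dominated convergence. □

Lemma 1 Assume (3), $\Lambda\ge1$ and $\kappa\log(2n\kappa^2\Lambda)\le m<n$. Let $\sigma=h+\sum_{i=m+1}^nd_i\delta_{y_i}$ have mass one, where $h$ is a signed density, $|h|\le\Lambda q_1$ and $|d_i|\le\Lambda$. Suppose that $E[\sigma\mid\mathcal F_m]=(1-r)\pi+rq_1$ for a bounded $\mathcal F_m$-measurable $r$. Then (4) is a probability measure, and

$$p_n=\pi+E[\rho_mr]\,(q_1-\pi),\qquad\|p_n\|_{\pi,\infty}\le\tfrac12E|r| .$$

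Proof The mass of $\nu$ is $(1-\rho_m)+\rho_m=1$. The coefficient of $\delta_{y_1}$ is $(w_1-1)/\kappa\ge0$. For $1<i\le m$ the coefficient is $\rho_{i-1}w_i/\kappa\ge0$, and for $i>m$ it is $\rho_m(d_i+\Lambda)\ge0$.

We have $q_i\le f\le\kappa q_1$ and $0\le\rho_m\le e^{-m/\kappa}\le1/(2n\kappa^2\Lambda)$. The density part of $\nu$ is therefore at least

$$\big(\kappa^{-1}-\rho_m\Lambda(1+n\kappa)\big)q_1\ge0 .$$

So $\nu$ is a probability measure and $p_n=E\nu$.

By (2),

$$E[(\rho_{i-1}-\rho_i)\delta_{y_i}\mid\mathcal F_{i-1}]=\rho_{i-1}(Z/\kappa)\pi=E[\rho_{i-1}-\rho_i\mid\mathcal F_{i-1}]\,\pi .$$

The first sum in (4) thus has mean $(1-E\rho_m)\pi$. Each $\delta_{y_i}-q_i$ has conditional mean zero, and $\rho_m$ is $\mathcal F_m$-measurable. Adding $E[\rho_m\sigma]$ gives the formula for $p_n$. The norm bound follows from $q_1/\pi\in[1/\kappa,\kappa]$ and $\kappa\rho_m\le1/2$. □

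The next two proofs use elliptic coordinates. For complex $u$ write $1-2t(u)=\cosh(v+\mathrm i\omega)$ with $v\ge0$. Then

$$D(u):=|t(u)|+|1-t(u)|=\cosh v .\tag{11}$$

The interval $[1,\kappa]$ is the set where $v=0$. The point $u=0$ has $v=\beta$ and $\omega=0$.

**Proof of Theorem 2** We first show that

$$|G(u)|\le6k\,D(u)^M\quad\text{for all complex }u.\tag{12}$$

If $k=0$ then $G=0$, so let $k\ge1$. Suppose $v\ge\beta+1/k$. Since $D$ is Lipschitz with constant $2/(\kappa-1)$,

$$|u|\ge\frac{\kappa-1}2(\cosh v-\cosh\beta)\ge\frac{(\kappa-1)\sinh\beta}{2k}=\frac{\sqrt\kappa}k\ge\frac1k .$$

Also $|\Phi(u)|\le\cosh(kv)/\cosh(k\beta)\le e^{k(v-\beta)}$. Hence $|G(u)|\le2ke^{k(v-\beta)}$. By (5) and $k\le\lambda M$ we have $k(v-\beta)\le M\log\cosh v$, which proves (12) in this region. Inside the ellipse $v=\beta+1/k$, the maximum principle gives $|G|\le2ek\le6k$. Since $D\ge1$, (12) holds everywhere.

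Next we bound the coefficients. Substitute $t=\zeta/(1+\zeta)$ in (12) and multiply by $|1+\zeta|^M$. This gives

$$\Big|\sum_jc_j\binom Mj\zeta^j\Big|\le6k(1+|\zeta|)^M .$$

Cauchy's estimate on the circle $|\zeta|=\tau/(1-\tau)$ yields $|c_j|\binom Mj\tau^j(1-\tau)^{M-j}\le6k$ for $0<\tau<1$. Integrating over $\tau$ gives $|c_j|\le6k(M+1)\le6n^2$.

On $[1,\kappa]^M$ the function $\hat G$ is a convex combination of the $c_j$. Therefore $\sum_i|d_i|\le6\kappa n^2$, and (6) satisfies the bounds of Lemma 1 with $\Lambda=10\kappa n^2$.

It remains to compute the conditional mean of $\sigma$. Fix $i>m$ and a bounded $\varphi$. Condition $w_i\varphi(y_i)\hat G(w_{-i})$ successively on $\mathcal F_{n-1},\dots,\mathcal F_m$. At an index $j\ne i$, the current expression is affine in $w_j$ with $\mathcal F_{j-1}$-measurable coefficients, so (2) replaces $w_j$ by $Z$. At index $i$, (2) replaces $w_i\varphi(y_i)$ by the constant $\int\varphi f\,d\mu$. Thus, whatever the adaptation,

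$$E[w_i\varphi(y_i)\hat G(w_{-i})\mid\mathcal F_m]=G(Z)\int\varphi f\,d\mu=(1-\Phi(Z))\int\varphi\pi\,d\mu .$$

Averaging over the $M+1$ indices gives $E[\sigma\mid\mathcal F_m]=(1-\Phi(Z))\pi+\Phi(Z)q_1$.

Lemma 1 applies with $r=\Phi(Z)$. By (2), $E\rho_m=(1-Z/\kappa)^m$, and (7) follows. Since $Z\in[1,\kappa]$, we have $|\Phi(Z)|\le1/\cosh(k\beta)\le2e^{-k\beta}$. Together with $k\ge\lambda M-1$ and $m\le\kappa\log(20\kappa^3n^3)+1$, this gives (8). □

**Proof of Theorem 3** Divide $[0,1]$ into $J>n$ equal cells.

(i) Let $\Delta$ be the supremum of the error. Put each cell in a set $S$ independently with probability $t$, and let $f=1+(\kappa-1)1_S$. Let $Q(t)$ be the probability that the output lies in $S$.

This event is decided by inspecting at most $n+1$ cells: those queried and the one containing the output. Add dummy inspections so that exactly $n+1$ distinct cells are inspected. The successive answers are independent Bernoulli variables with parameter $t$, independent of the algorithm's own randomness. Hence

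$$Q(t)=\sum_{\xi\in\{0,1\}^{n+1}}e_\xi\,t^{|\xi|}(1-t)^{n+1-|\xi|},$$

where the numbers $e_\xi\in[0,1]$ do not depend on $t$. In particular $|Q(t(u))|\le D(u)^{n+1}$ for complex $u$.

We have $\pi(S)=\psi(\mu(S))$, where $\psi(t)=\kappa t/(1+(\kappa-1)t)$ is $\kappa$-Lipschitz on $[0,1]$. Since $E|\mu(S)-t|\le J^{-1/2}$,

$$|Q(t)-\psi(t)|\le\Delta_J:=\Delta+\kappa J^{-1/2},\qquad0\le t\le1 .$$

Consider the polynomial $R(u)=uQ(t(u))-\kappa t(u)$. It satisfies

$$|R|\le\kappa\Delta_J\ \text{ on }[1,\kappa],\qquad R(0)=\frac\kappa{\kappa-1}>1,\qquad|R(u)|\le2\kappa D(u)^{n+2}.$$

The last bound uses $|t|\le D$ and $|u|=|1-t+\kappa t|\le\kappa D$.

By (11), $R$ is a holomorphic function of $\zeta=e^{v+\mathrm i\omega}$ on $\zeta\ne0$. Hadamard's three circles theorem states that the logarithm of the maximum modulus on $|\zeta|=e^v$ is convex in $v$. Applied at $0<\beta<v$, it gives

$$1\le(\kappa\Delta_J)^{1-\beta/v}\big(2\kappa\cosh^{n+2}v\big)^{\beta/v}.$$

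Let $J\to\infty$ and rearrange:

$$\kappa\Delta\ge(2\kappa)^{-\beta/(v-\beta)}\,e^{-(n+2)\beta\chi(v)} .$$

If $\kappa\le9$, let $v\to\infty$. If $\kappa>9$, take $v=v_*$, for which $\beta/(v_*-\beta)\le1$ by (10). In both cases $\kappa\Delta\ge e^{-\gamma(n+2)}/(2\kappa)$.

(ii) Let $S$ be a uniformly chosen union of $\lceil aJ\rceil$ cells. Fix the algorithm's randomness and run it with all answers equal to zero. Its queries and output lie in at most $n+1$ cells. For large $J$, the set $S$ avoids these cells with probability at least

$$\prod_{j=0}^n\Big(1-\frac{\lceil aJ\rceil}{J-j}\Big),$$

which tends to $(1-a)^{n+1}$. On this event the true run is the same, and its output lies outside $S$. Since $\pi(S)=1$, the claim follows. □

**Proof of Theorem 4** The function $Lf$ satisfies (3) with $\kappa=L^2$. We have $Z_i\ge1/L$, so $|\varepsilon_i|\le L^2$ and $|r_i|\le L^{2L}$. Also $f_i/Z_i\le L^2q_i\le L^4q_1$. Hence (9) satisfies the bounds of Lemma 1 with the stated $\Lambda$ and $m$. Its mass is $\sum_{i>m}(r_{i-1}-r_i)+r_n=1$.

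Since $E[\varepsilon_i\delta_{y_i}\mid\mathcal F_{i-1}]=(f_i-f)/Z_i$, the $i$th summand in (9) has conditional mean $r_{i-1}(Z/Z_i)\pi$. Thus $E[\sigma-r_nq_1\mid\mathcal F_m]$ is a multiple of $\pi$. Comparing masses shows that the multiple is $1-r$, where $r=E[r_n\mid\mathcal F_m]$. Lemma 1 now gives $\|p_n\|_{\pi,\infty}\le E|r_n|$. □
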